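# Order-Optimal Measurement-Efficient Change Detection in On-Off Models with Bounded Age-Dependent Switching Rates

Claude

*Autonomous unpublished manuscript*

***Abstract*—A spectrum monitor that pays for each measurement must decide when to look at a channel in order to notice quickly that its dynamics have changed. Existing theory for on-off channels assumes exponential idle and busy periods, which measured traffic often does not have. Without this assumption the measurements are no longer Markov, and a change may be visible only at a fine time resolution. We determine, over all adaptive agents, the trade-off between detection delay, false alarm rate, pre-change measurement frequency and post-change measurement volume. It is governed by one explicit modulus of continuity of the change. We assume that the switching rates are bounded above and below and satisfy a tail condition, and that either the idle periods are exponential or the rates have locally bounded variation and are constant at small ages. The bounds match up to constants that depend only on these assumptions, for delays up to the square root of the mean time to false alarm. For exponential idle periods, we also find the order of the minimax delay when the change is an unknown member of a nonparametric class. Finally, we show that Poisson probing can lose an unbounded factor, and that a sensor with any fixed minimum spacing is blind to some changes.**

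***Index Terms*—Change point detection, alternating renewal processes, adaptive sampling, nonparametric testing, dynamic spectrum access.**

## I. Introduction

Dynamic spectrum access relies on a model of when a channel is idle, so a change in that model must be detected promptly. Lindståhl, Proutiere and Johnsson [1] posed this problem for an agent that chooses when to measure the channel and wants to measure rarely. They treated two-state Markov chains, identified a characteristic delay that no amount of measuring can beat, and analyzed two families of measurement policies. They left unknown dynamics as future work.

The Markov assumption says that idle and busy periods are exponential, whereas measured periods often are not [2], [3]. Dropping it changes the nature of the problem. The future of the channel now depends on the age of the current period, which a measurement does not reveal. An agent cannot go back in time to locate a switch, and a short period that falls between two measurements merges its two neighbors. As a result, two changes that are equally easy to detect under continuous observation can need very different numbers of measurements.

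This paper determines how many measurements a change needs. Our contributions are the following. (1) We associate with each pair of models an explicit function $I(r)$, the information available per time unit at measurement rate $r$. With mean time to false alarm $\gamma$ and pre-change measurement frequency $f$, the optimal delay has order
$$\int_0^{\log\gamma}\frac{ds}{I(fe^s)},$$
provided that $\gamma$ is large and this quantity is at most $\sqrt\gamma$. The same function determines the post-change measurement volume. The constants are uniform over all pairs with bounded switching rates that meet the tail and regularity assumptions of Section III. (2) For exponential idle periods, we find the order of the minimax delay and volume when the busy periods change in an unknown way on a bounded range of lengths. (3) We show that Poisson probing and a fixed minimum spacing, two common measurement practices, can both fail badly.

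## II. Related work

The worst-case delay criterion is due to Lorden [4], and Lai [5] gave information bounds for dependent data. Measurement costs were studied for independent data by Banerjee and Veeravalli [6] and Lindståhl et al. [7]. The idea of sampling faster as suspicion grows appears already in Assaf [8]. The closest work is [1]. Its results have sharp leading constants for Markov models, while ours hold up to constants over infinite-dimensional classes.

Sampled on-off channels have mostly been studied as estimation problems. Liang and Liu [9] and Gabran et al. [10] compare sensing schedules through the Fisher information of parametric models. López-Benítez et al. [11] study how periodic sensing limits the resolution of estimated period distributions. Baccelli et al. [12] question the default use of Poisson probes. We know of no earlier characterization of the information that adaptively timed measurements carry about non-exponential period distributions.

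We borrow several tools. The renewal identity for the idle probability belongs to Kingman's theory of regenerative phenomena [13]. The dyadic argument in Lemma 5 is standard in approximation theory [14]. For unknown changes we use random sign perturbations as in Ingster and Suslina [15], and we control adaptivity through mutual information, following an idea of Acharya et al. [16]. The matching agents use the distribution testers of Diakonikolas et al. [17], [18].

## III. Preliminaries

*Problem formulation:* The channel alternates between idle (0) and busy (1), and starts a fresh idle period at time 0. A period in state $i$ that has reached age $a$ ends at rate $\lambda_i(a)$. Its length has survival function $S_i(t)=\exp(-\int_0^t\lambda_i)$. At an unknown time $\nu$, the rates change from $\lambda_i^\infty$ to $\lambda_i^0$, and the period in progress keeps its age. The two models are assumed to have different laws. We write $\mathbb P_\nu$ and $\mathbb E_\nu$ for the resulting probability and expectation.

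An agent chooses each waiting time $\tau_n>0$ from its earlier outcomes and a private random seed. It observes the state at $t_n=\tau_1+\dots+\tau_n$ and raises an alarm at $t_N$. Let $\mathcal F(\nu)$ describe what it has done and seen by time $\nu$, and let $n_\nu$ count its measurements by then. Its *delay* and *volume* are
$$\sup_\nu\operatorname{ess\,sup}\mathbb E_\nu[(t_N-\nu)^+\mid\mathcal F(\nu)],\qquad \sup_\nu\operatorname{ess\,sup}\mathbb E_\nu[N-n_\nu\mid\mathcal F(\nu)].$$
The agent is *$(\gamma,f)$-compliant* if
$$\gamma\le\mathbb E_\infty[t_N]<\infty\qquad\text{and}\qquad\mathbb E_\infty[N]\le f\,\mathbb E_\infty[t_N].$$
We thus average the frequency over a run to false alarm. The limiting frequency used in [1] does not constrain an agent on bounded time intervals.

*Assumptions:* Fix $\kappa\ge2$. Both models satisfy, for $i=0,1$:

- **(A1)** $1/\kappa\le\lambda_i(a)\le\kappa$ for all $a$.
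- **(A2)** $S_i(s)S_i(t)\le\kappa S_i(s+t)$ for all $s,t\ge0$.

In addition, one of the following holds:

- **(E)** The idle rates $\lambda_0^\infty$ and $\lambda_0^0$ are constants. The busy rates need only be measurable.
- **(R)** All four rates are constant on $[0,1/\kappa]$ and have variation at most $\kappa$ on every unit interval.

Condition (A2) holds for nonincreasing rates, and hence for hyperexponential periods. For suitable $\kappa$, it also holds whenever $S_i$ is within constant factors of an exponential function. The two states may be exchanged in (E). Condition (A1) excludes heavy tails and deterministic lengths.

Throughout, $c$, $C$, $\gamma_0$ and the constants in $\lesssim$ and $\asymp$ are positive and **depend only on $\kappa$**.

*The information profile:* Write $\nabla_u\varphi(t)=\varphi(t)-\varphi(t+u)$. For a function $F$ with pre-change and post-change versions $F^\infty$ and $F^0$, let
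$$\Phi_F(\Delta)=\frac1\Delta\int_0^\infty\frac{\big(\nabla_\Delta F^0(t)-\nabla_\Delta F^\infty(t)\big)^2}{F^0(t)+F^\infty(t)}\,dt .$$
In case (E), set $M=\lambda_0S_1$ and $\Phi=\Phi_M$. Here $M(t)$ is the rate, per unit of idle time, of busy periods longer than $t$, and we write $m=-M'$. In case (R), set $\Phi=\Phi_{S_0}+\Phi_{S_1}$. Define
$$\Phi^*(\Delta)=\sup_{0<u\le\Delta}\Phi(u),\qquad I(r)=\sup_{0<\Delta\le1}\min\{r,1/\Delta\}\,\Phi(\Delta),\qquad \mathcal D(\gamma,f)=\int_0^{\log\gamma}\frac{ds}{I(fe^s)}.\tag{1}$$
The function $I(r)$ is nondecreasing, and $I(r)/r$ is nonincreasing.

## IV. Fundamental Limits

To see where (1) comes from, consider case (E). An agent finds the channel idle and measures again after a short time $\Delta$. If the channel is then busy, suppose that we tell the agent when the busy period will end. The remaining time has density close to $\nabla_\Delta M$, which has order $\Delta M$. The measurement therefore carries information of order $\Phi(\Delta)$. At measurement rate $r$, at most $\min\{r,1/\Delta\}$ such measurements fit in a time unit.

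The first theorem shows that no adaptive schedule does better. All proofs are in Appendix A.

**Theorem 1.** *Assume (A1) and either (E) or (R), and let $\gamma\ge\gamma_0$. If a $(\gamma,f)$-compliant agent has delay at most $d\le\sqrt\gamma$, then*
$$d\ge c\,\mathcal D(\gamma,f).$$
*If its volume is also at most $V$, then*
$$d\,I(V/d)\ge c\log\gamma .$$

Since $I(r)\le r\Phi^*(1)$, every such agent has volume at least $c\log\gamma/\Phi^*(1)$. Thus $1/\Phi^*(1)$ plays the role for measurements that the characteristic delay of [1] plays for time.

The two depend on the change in different ways. In case (E), $I(r)$ increases to $\int(m^0-m^\infty)^2/(M^0+M^\infty)$, which involves one derivative of $M^0-M^\infty$. In contrast, $\Phi^*(1)$ is a squared Besov norm of order $1/2$ of the same function. Counting measurements instead of time loses half a derivative.

## V. Approaches to Quickest Change Detection

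### A. Known changes

Our agent is built from *excursions of resolution $\Delta$*. An excursion starts at a measurement that finds the channel idle. It waits for $\Delta$ and measures again, at a time that we call 0. If the channel is idle, the outcome is $\emptyset$.

Otherwise, each cell $(k\Delta,(k+1)\Delta]$, $k\ge0$, is divided into $\lceil(1+k\Delta)^2\rceil$ equal parts. The agent measures on this grid until it finds the channel idle, and the outcome is the index of the cell where this happens. The refinement makes it unlikely that even a long run hides an idle period. It costs only a constant factor on average.

Excursions are combined into tests, and the agent works in rounds. Each round begins with a pause and continues with tests numbered $k=0,1,\dots,\lfloor\log_2\log\gamma\rfloor$. The round ends as soon as a test favors the pre-change model. If none does, the agent raises an alarm. Late tests are rarely reached before the change, so test $k$ can afford the resolution that is best at rate $fe^{2^k}$.

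**Theorem 2.** *Assume (A1), (A2) and either (E) or (R), and let $\gamma\ge\gamma_0$. If*
$$d\ge\mathcal D(\gamma,f)\qquad\text{and}\qquad d\,I(V/d)\ge\log\gamma,$$
*then some $(\gamma,f)$-compliant agent has delay at most $Cd$ and volume at most $CV$.*

The expression $d\,I(V/d)$ is homogeneous of degree one in $(d,V)$. Theorems 1 and 2 therefore describe the same region up to constants, in the range $d\le\sqrt\gamma$. Taking $V=f\gamma d$ gives the optimal delay.

**Corollary 1.** *Under the model assumptions of Theorem 2, if $\gamma\ge\gamma_0$ and $\mathcal D(\gamma,f)\le\sqrt\gamma$, the optimal delay of a $(\gamma,f)$-compliant agent is $\asymp\mathcal D(\gamma,f)$.*

### B. Unknown changes

Fix a pre-change model with exponential idle periods that satisfies (A1) and (A2). Such a model is determined by $m$. Let $\mathcal A(\varepsilon,b)$ consist of the models with exponential idle periods and $m^0=m^\infty+v$, where $v$ vanishes outside $[0,1]$ and
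$$|v|\le m^\infty/2,\qquad\|v\|_1\ge\varepsilon,\qquad\sup_{0<u\le b}\|\nabla_uv\|_1\le\|v\|_1/4 .$$
Norms are taken on $(0,\infty)$. The change has size at least $\varepsilon$ and is not dominated by detail finer than $b$. Each such model satisfies (A1) and (A2) with $27\kappa$ in place of $\kappa$.

**Theorem 3.** *Let $\varepsilon\le c$, $b\le1/40$ and $\gamma\ge\gamma_0$, and put*
$$d^\circ=\frac1{\varepsilon^2}\left(\log\gamma+\sqrt{\frac{\log\gamma}b}+\frac1{fb^{3/2}}\right),\qquad V^\circ=\frac1{\varepsilon^2b}\left(\log\gamma+\sqrt{\frac{\log\gamma}b}\right).$$

*(i) A single $(\gamma,f)$-compliant agent has delay at most $Cd^\circ$ and volume at most $CV^\circ$ for every change in $\mathcal A(\varepsilon,b)$.*

*(ii) If a $(\gamma,f)$-compliant agent has delay at most $\sqrt\gamma$ throughout $\mathcal A(\varepsilon,b)$, its worst delay over the class is at least $cd^\circ$ and its worst volume is at least $cV^\circ$.*

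*(iii) If $b\ge\varepsilon^4$, knowledge of the pre-change model in (i) can be replaced by knowledge of $\kappa$ and a change-free training phase of mean duration at most $Cd^\circ$. For each pair of models, with probability at least $0.95$ over the training data, the trained agent is compliant and meets the bounds in (i).*

For example, consider the 1-Lipschitz functions $v$ with the above support and size constraints. They belong to the class with $b=\varepsilon/4$, and they include the alternatives used to prove (ii). In the range covered by the theorem, their minimax delay has order
$$\varepsilon^{-2}\log\gamma+\varepsilon^{-5/2}\sqrt{\log\gamma}+\varepsilon^{-7/2}/f .$$

## VI. Examples

### A. A fine-scale change

Take a pre-change model as in Section V-B, and add $a\sin(2\pi t/b)$ to $m^\infty$ on $[0,1]$, where $a\le c$ and $1/b$ is an integer. On this interval, $M^0-M^\infty=\frac{ab}{2\pi}(\cos(2\pi t/b)-1)$. Hence $\Phi(u)\lesssim a^2\min(u,b)$ and $\Phi(b/2)\asymp a^2b$, so that
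$$I(r)\asymp a^2\min(1,rb),\qquad\mathcal D(\gamma,f)\asymp\frac1{a^2}\Big(\log\gamma+\frac1{fb}\Big).$$
Theorem 2 attains this delay with volume $O(\log\gamma/(a^2b))$. The scale $b$ has no effect on the order of the delay when measurements are unlimited, yet it controls how many are needed. Poisson probing loses almost another factor $1/b$.

**Proposition 1.** *For this change, let $\gamma\ge\gamma_0$. A $(\gamma,f)$-compliant agent that measures at the times of a Poisson process of rate $f\le1$ and has delay at most $\sqrt\gamma$ has volume at least*
$$\frac{c\log\gamma}{a^2b^2\log(e/b)}.$$

### B. Sensors with a minimum spacing

The access point used in [1] cannot measure more often than once per millisecond. Both policy families of [1] also have a minimum spacing once their parameters are fixed. Any such limit hides some changes completely, however the measurement times are randomized or adapted.

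**Proposition 2.** *For every Markov pre-change model satisfying (A1) and every $\delta>0$, there is a different post-change model, satisfying (A1), (A2) and (E) with constant $2\kappa$, with the following property. Every agent with all $\tau_n\ge\delta$ and $\mathbb E_\infty[t_N]\ge\gamma$ has delay at least $\gamma$.*

For the same change and any fixed $f>0$, Theorem 2 gives a delay that is logarithmic in $\gamma$.

## VII. Conclusion

For on-off models satisfying (A1), (A2) and either (E) or (R), one modulus of continuity determines the trade-off between delay, false alarms and measurement cost, up to constants and for delays up to $\sqrt\gamma$. Bursts of measurements at a suitable resolution attain it. With exponential idle periods, the same design is minimax, up to constants, over the classes $\mathcal A(\varepsilon,b)$.

We have not optimized the constants or evaluated the agents on data. Heavy-tailed periods remain open, as does the case of two non-exponential periods without assumption (R).

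## Appendix A: Proofs

### 1) Basic estimates

For the function $F$ under discussion, which is $M$ in case (E), put
$$D=F^0-F^\infty,\qquad W=F^0+F^\infty,\qquad\|\varphi\|^2=\int_0^\infty\varphi^2/W .$$
Write $\bar\tau=\min(\tau,1)$ and $\eta(\tau)=\sqrt{\bar\tau\,\Phi^*(\bar\tau)}$, with $\Phi^*(0)=0$. Convolutions are on $[0,\infty)$. Statements without a model superscript hold for both models.

By (A1), $e^{-\kappa u}W(t)\le W(t+u)\le e^{-u/\kappa}W(t)$. Hence
$$\|\varphi\|_1+\|\varphi\|_2\lesssim\|\varphi\|,\qquad\|\varphi(\cdot+u)\|\le e^{-u/(2\kappa)}\|\varphi\| .$$
The second bound gives $\|D\|\lesssim\|\nabla_1D\|$, and $\|\nabla_{ku}D\|\le k\|\nabla_uD\|$ for integers $k\ge1$. Also $|\nabla_uD|\le\kappa uW$. Therefore, for $0<\Delta\le\Delta'\le1$,
$$\Phi^*(\Delta')\le\frac{2\Delta'}\Delta\Phi^*(\Delta),\qquad\Delta\|D\|^2\lesssim\Phi^*(\Delta)\lesssim\Delta,\qquad\sup_{u\le\tau}\|\nabla_uD\|\lesssim\eta(\tau).\tag{2}$$
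These bounds hold for each $\Phi_F$ and for $\Phi$. In particular, $0<I(r)\lesssim1$.

From any initial state, the probability $q(t)$ of being idle satisfies $q'\ge(1-q)/\kappa-\kappa q$. Thus $q(t)\ge c$ for $t\ge1$, and for all $t$ if the channel starts idle.

### 2) The information in one measurement

In case (E), start the channel idle. Let $K_\tau$ be the law of the remaining busy time at time $\tau$. It has an atom $p(\tau)$ at zero, which is the probability of being idle, and density
$$\rho_\tau(t)=\int_0^\tau p(\tau-u)\,m(t+u)\,du .$$
Since $c\le p\le1$, we have $\rho_\tau\asymp\nabla_\tau M\asymp\bar\tau M$. Put $\theta=1/(2\kappa^2)$.

**Lemma 1.** *In case (E), for all $\tau>0$,*
$$\|\rho^0_\tau-\rho^\infty_\tau-\nabla_\tau D\|\lesssim\bar\tau^{3/2}\sqrt{\Phi^*(1)},\qquad\|\rho^0_\tau-\rho^\infty_\tau\|+|p^0(\tau)-p^\infty(\tau)|\lesssim\eta(\tau),\tag{3}$$
$$\int(dK^0_\tau/dK^\infty_\tau)^\theta\,dK^0_\tau\le1+C\Phi^*(\bar\tau).\tag{4}$$

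*Proof.* Since $\lambda_1\ge1/\kappa$, the channel can be constructed with an independent Poisson clock of rate $1/\kappa$ that resets it to idle. Running for time $t$ therefore contracts total variation by $e^{-t/\kappa}$. It follows that $|p(t+s)-p(t)|\le e^{-t/\kappa}(1-p(s))\le\kappa se^{-t/\kappa}$, so $|p'(t)|\le\kappa e^{-t/\kappa}$.

Conditioning on the start of the current busy period gives $p+M*p=1$. Differentiating shows that $\delta_0+p'$ is the convolution inverse of $\delta_0+M$, where $\delta_0$ is the unit mass at zero. The difference $\xi=p^0-p^\infty$ satisfies $(\delta_0+M^0)*\xi=-D*p^\infty$. Hence
$$|\xi(t)|\lesssim\int_0^t|D|\lesssim\sqrt{\bar t}\,\|D\|.\tag{5}$$
Integration by parts gives
$$\rho^0_\tau-\rho^\infty_\tau=\nabla_\tau D+\int_0^\tau(p^0)'(\tau-u)\nabla_uD\,du+\int_0^\tau\xi(\tau-u)\,m^\infty(\cdot+u)\,du.\tag{6}$$
The two integrals have norms $\lesssim\bar\tau\eta(\tau)$ and $\lesssim\bar\tau^{3/2}\|D\|$. Together with (2) and $\xi(\tau)=-\int(\rho^0_\tau-\rho^\infty_\tau)$, this proves (3).

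For (4), let $\psi(x,y)=x^{1+\theta}y^{-\theta}-(1+\theta)x+\theta y$. Then $0\le\psi(x,y)\le(x-y)^2/y$, and the left side of (4) equals
$$1+\psi(p^0(\tau),p^\infty(\tau))+\int\psi(\rho^0_\tau,\rho^\infty_\tau).$$
The atom contributes $\lesssim\eta(\tau)^2\le\Phi^*(\bar\tau)$. Let $t^*\le\infty$ be the first time at which $M^0/M^\infty$ reaches $2\kappa^2$. On $[0,t^*)$ we have $\rho^\infty_\tau\gtrsim\bar\tau W$, so this interval contributes $\lesssim\eta(\tau)^2/\bar\tau=\Phi^*(\bar\tau)$.

Suppose that $t^*<\infty$. The function $\log(M^0/M^\infty)$ is $\kappa$-Lipschitz, so the remaining contribution is
$$\lesssim\bar\tau\int_{t^*}^\infty W(t)e^{\theta\kappa(t-t^*)}dt\lesssim\bar\tau W(t^*).$$
On $[t^*,t^*+1/\kappa]$ we have $M^0\ge2M^\infty$, and hence $D\ge W/3$. Thus $W(t^*)\lesssim\|D\|^2$, and (2) completes the proof. □

### 3) The information in an adaptive schedule

Fix $d>0$ and $\nu$ with $\mathbb P_\infty(t_N>\nu)>0$. Let $Q_\infty$ and $Q_0$ be $\mathbb P_\infty$ and $\mathbb P_\nu$ conditioned on $t_N>\nu$.

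Let $N'$ be the number of measurements in $(\nu,\nu+4d]$. Renumber their waiting times $\tau_1,\tau_2,\dots$, counting the first from $\nu$, and set $\tau_i=0$ for $i>N'$. The *$n$-record* consists of the agent's seed, the channel path up to $\nu$, and the first $\min(n,N')$ of these outcomes. Put $\Lambda_n=\sum_{i\le n}\Phi^*(\bar\tau_i)$.

**Lemma 2.** *In cases (E) and (R), the laws of the $n$-record satisfy $\mathrm{KL}(Q_0\|Q_\infty)\lesssim1+\mathbb E_{Q_0}\Lambda_n$.*

*Proof. Case (E).* Extend the record by revealing the remaining busy time at $\nu$ and at each measurement. The seed and the path up to $\nu$ have the same law under both measures. The remaining time $R$ at $\nu$ has likelihood ratio at most $\kappa^2e^{\kappa R}$ and tail at most $e^{-t/\kappa}$. The $\theta$-th moment of this ratio is therefore bounded.

After each disclosure, the channel is known to be idle at a specified time. If the next measurement comes no later than that time, its outcome is already determined. Otherwise, by the strong Markov property, its outcome has conditional law $K_{\tau_i'}$, where $\tau_i'\le\tau_i$ is determined by the earlier record.

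Let $L$ be the likelihood ratio of the extended record. Applying (4) step by step, with Jensen's inequality for the first bound, gives
$$\mathbb E_{Q_0}\log L\lesssim1+\mathbb E_{Q_0}\Lambda_n,\qquad\mathbb E_{Q_0}\big[L^\theta e^{-C\Lambda_n}\big]\le C.\tag{7}$$
Both bounds pass to the $n$-record. For the second, write the expectation as $\mathbb E_{Q_\infty}[L^{1+\theta}e^{-C\Lambda_n}]$ and apply Jensen's inequality given the $n$-record, which determines $\Lambda_n$.

*Case (R).* The pair (state, age) is a Markov process. From any initial value it is idle at time 1 with probability at least $c$. It then switches exactly once in the next time unit, at a time whose density is at least $c$. By Doeblin's theorem, it converges to stationarity exponentially fast in total variation, uniformly in the initial value.

Suppose first that only $\lambda_1$ changes, and take $F=S_1$. Since $S_1$ is exponential on $[0,1/\kappa]$, we have $|D(t)|\lesssim t\|D\|$ there. Extend the record as before, and also reveal the age at each idle measurement.

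Start from an idle period of age $a$, whose remaining length has density $g_{0,a}$. Write $g_i=-S_i'$. The intensities $u$ and $w$ of starts and ends of busy periods satisfy
$$u=g_{0,a}+g_0*w,\qquad w=g_1*u,\qquad u\asymp1,\qquad w(t)\asymp\bar t .$$
By (R), $g_0$ and $g_{0,a}$ have total variation $\lesssim1$. Also, $w$ converges exponentially fast to a constant $w_*$, and $g_0*w=g_0*(w-w_*)+w_*(1-S_0)$. Hence the measure $du$, including its atom at zero, has total variation $\lesssim1$.

Let $U$ denote $u^0$ for $a=0$. Subtracting the renewal equations of the two models gives
$$u^0-u^\infty=U*(g_1^0-g_1^\infty)*u^\infty=-dU*D*u^\infty,$$
so $|u^0-u^\infty|\lesssim\|D\|$. After time $\tau$, there are three kinds of outcome.

- No switch has occurred. This has the same probability in both models.
- The channel is busy. The remaining time has density $\rho(t)=\int_0^\tau u(\tau-x)g_1(t+x)\,dx\asymp\bar\tau S_1(t)$, and
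$$\rho^0-\rho^\infty=\int_{[0,\tau]}\nabla_{\tau-x}D\;du^0(x)+O(\bar\tau\|D\|S_1^\infty).$$
Thus $\|\rho^0-\rho^\infty\|\lesssim\eta(\tau)$, and the argument in Lemma 1 gives $\int\psi(\rho^0,\rho^\infty)\lesssim\Phi^*(\bar\tau)$.
- The channel is in an idle period that began at $t\in(0,\tau)$. This has density $w(t)S_0(\tau-t)$. We have $w^0-w^\infty=(u^0-u^\infty)*g_1^\infty-du^0*D$. Both terms are $O(t\|D\|)$ for $t\le1/\kappa$. In general, the first is $O(\|D\|)$ pointwise and the second is $O(\|D\|)$ in $L^2$. Hence
$$\int_0^\tau\frac{(w^0-w^\infty)^2(t)}{w^\infty(t)}S_0(\tau-t)\,dt\lesssim\bar\tau\|D\|^2\lesssim\Phi^*(\bar\tau).$$

This proves (4) for these outcomes, and hence (7), when only $\lambda_1$ changes. By symmetry, (7) holds when only $\lambda_0$ changes.

In general, let $Q_*$ be the law of the $n$-record when the rates after $\nu$ are $(\lambda_0^\infty,\lambda_1^0)$, and let $L=dQ_*/dQ_\infty$. We have shown that
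$$\mathrm{KL}(Q_0\|Q_*)\lesssim1+\mathbb E_{Q_0}\Lambda_n,\qquad\mathbb E_{Q_*}[L^\theta e^{-C\Lambda_n}]\le C.$$
Apply the inequality $\mathbb E_{Q_0}Z\le\mathrm{KL}(Q_0\|Q_*)+\log\mathbb E_{Q_*}e^Z$ to $Z=\theta\log L-C\Lambda_n$. It gives $\mathbb E_{Q_0}\log L\lesssim1+\mathbb E_{Q_0}\Lambda_n$. Finally, $\mathrm{KL}(Q_0\|Q_\infty)=\mathrm{KL}(Q_0\|Q_*)+\mathbb E_{Q_0}\log L$. □

**Lemma 3.** *Consider a $(\gamma,f)$-compliant agent with delay at most $d\le\sqrt\gamma$. There is a $\nu$, not depending on the post-change model, such that $\mathcal E=\{t_N\le\nu+4d\}$ satisfies $Q_0(\mathcal E)\ge3/4$ and $Q_\infty(\mathcal E)\le8/\sqrt\gamma$. Moreover, for $0\le s\le\frac12\log\gamma$ and $n(s)=\lfloor8fde^s\rfloor$, the event $\mathcal E_s=\mathcal E\cup\{N'>n(s)\}$ is determined by the $n(s)$-record and satisfies $Q_\infty(\mathcal E_s)\le9e^{-s}$.*

*Proof.* Let $\nu_j=4dj$, and let $N_j$ count the measurements in $(\nu_j,\nu_{j+1}]$. Compliance gives
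$$\sum_{j\ge0}\mathbb E_\infty\Big[\gamma\mathbf 1\{\nu_j<t_N\le\nu_{j+1}\}+\frac{N_j}f\Big]\le2\mathbb E_\infty t_N\le8d\sum_{j\ge0}\mathbb P_\infty(t_N>\nu_j).$$
For some $\nu=\nu_j$, we therefore have $\gamma Q_\infty(\mathcal E)+\mathbb E_{Q_\infty}N'/f\le8d$. The probability bounds follow from Markov's inequality. The seed and the first $n(s)$ outcomes determine whether a further measurement is taken in the window, so they determine $\mathcal E_s$. □

*Proof of Theorem 1.* We use the bound $\mathrm{KL}(P\|Q)\ge P(\mathcal B)\log(1/Q(\mathcal B))-\log2$, valid for every event $\mathcal B$. By Lemmas 2 and 3, there is $s_0=s_0(\kappa)\ge1$ such that
$$\mathbb E_{Q_0}\Lambda_{n(s)}\ge cs\qquad\text{for }s_0\le s\le\tfrac12\log\gamma.\tag{8}$$
Take $\gamma_0\ge e^{2s_0}$. By (1),
$$\Phi^*(\bar\tau)\le I(r)(\tau+1/r)\qquad\text{for all }r>0.\tag{9}$$
Since $\sum_i\tau_i\le4d$ and $\mathbb E_{Q_0}N'\le V$, the choice $r=V/d$ gives $c\log\gamma\le5dI(V/d)$. This is the second claim.

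For the first, let $s_k=2^ks_0$, and choose $K$ with $s_K\le\frac12\log\gamma<s_{K+1}$. Let block 0 consist of the indices $i\le n(s_0)$, and block $k\ge1$ of those with $n(s_{k-1})<i\le n(s_k)$. Put
$$r_k=fe^{s_{k+1}},\qquad x_k=\sum_{i\in\text{block }k}\mathbb E_{Q_0}\tau_i+\frac{n(s_k)}{r_k}.$$
Then $\sum_kx_k\le4d+8d\sum_ke^{-s_k}\lesssim d$. By (8) and (9), $\sum_{j\le k}I(r_j)x_j\ge cs_k$ for all $k\le K$. The weights $1/I(r_k)$ are nonincreasing, so summation by parts gives
$$d\gtrsim\sum_{k=0}^K\frac{s_k}{I(r_k)}\ge\frac12\int_{s_1}^{s_{K+2}}\frac{ds}{I(fe^s)}.$$
Here $s_{K+2}>\log\gamma$. The integral over $[0,s_1]$ is at most $s_1e^{s_1}/I(r_0)$, which is also $\lesssim d$. □

### 4) The information in an excursion

Below, $\Delta$ is a negative power of two, and $\Delta\le\Delta_0$ for a sufficiently small constant $\Delta_0\le1/\kappa$.

**Lemma 4.** *In case (E), an excursion has mean duration $\lesssim\Delta$ and uses $\lesssim1$ measurements on average. The probability $q_k$ of outcome $k$ is the integral over cell $k$ of a function $y$ satisfying*
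$$|y-\nabla_\Delta M|\lesssim\Delta^2M,\qquad\|y^0-y^\infty-\nabla_\Delta D\|\lesssim\Delta^{3/2}\sqrt{\Phi^*(1)}.\tag{10}$$

*Proof.* Let $h(s)\le\min\{\Delta,4\Delta/(1+s)^2\}$ be the time from $s$ to the next grid point. Call a busy period *seen* if it contains a measurement of the excursion.

If a seen period ends at $s$, the next measurement is idle with probability $p(h(s))$. Otherwise another period is seen, and its end has density $H_s(t)=\rho_{h(s)}(t-s-h(s))$ for $t>s+h(s)$. The intensity $z$ of ends of seen periods is thus the Neumann series solution of
$$z=\rho_\Delta+\int z(s)H_s\,ds .$$
The last such end has density $y(t)=z(t)p(h(t))$, and it lies in the same cell as the final measurement.

By (A2), $H_s(t)\lesssim h(s)M(t)/M(s)$. Since $\int h\le4\Delta$, the $j$-th term of the series is $\lesssim\Delta(C\Delta)^jM$. Hence $z=\rho_\Delta+O(\Delta^2M)$. As $p=1-O(\Delta)$ on $[0,\Delta]$, the first bound in (10) follows.

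In particular, $y\asymp\Delta M$. An excursion whose last seen period ends at $t$ lasts at most $t+2\Delta$ and uses $\lesssim(1+t)^3/\Delta$ measurements. Integrating against $y$ gives the cost bounds.

Now put $\zeta=z^0-z^\infty$, which has finite norm. For each $s$, let $+$ denote the model with the larger $M(s)$, and $-$ the other. Then
$$z^+(s)H_s^+-z^-(s)H_s^-=\pm\zeta(s)H_s^++z^-(s)(H_s^+-H_s^-).$$
The bound on $H_s$ gives $\|H_s^+\|\lesssim h(s)/\sqrt{W(s)}$. By (A2), $W(s+h(s)+t)\gtrsim M^-(s)W(t)$, so (3) gives $\|H_s^+-H_s^-\|\lesssim\eta(\Delta)/\sqrt{M^-(s)}$. By the Minkowski and Cauchy–Schwarz inequalities,
$$\|\zeta-(\rho^0_\Delta-\rho^\infty_\Delta)\|\lesssim\|\zeta\|\,\|h\|_2+\Delta\eta(\Delta)\int\sqrt W\lesssim\Delta\|\zeta\|+\Delta\eta(\Delta).$$
For small $\Delta_0$, it follows that $\|\zeta\|\lesssim\eta(\Delta)$, so the left side is $\lesssim\Delta\eta(\Delta)$. The function
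$$y^0-y^\infty-\zeta=-\zeta\,(1-p^0(h))+z^\infty\,(p^0(h)-p^\infty(h))$$
also has norm $\lesssim\Delta\eta(\Delta)$. Since $\eta(\Delta)^2\le\Delta\Phi^*(1)$, the first bound in (3) completes the proof. □

An excursion reports only a cell. The next lemma shows that, at some resolution, this loses only a constant factor. Let $P_\Delta$ denote averaging over cells. It commutes with $\nabla_\Delta$ and has norm $\lesssim1$, because $W$ varies by a bounded factor on a cell.

**Lemma 5.** *For every dyadic $\Delta_1\le1$, some dyadic $\Delta\le\Delta_1$ satisfies $\|P_\Delta\nabla_\Delta D\|^2\gtrsim\Delta\,\Phi_F^*(\Delta_1)$.*

*Proof.* Let $\Psi$ be the supremum of $\|P_\Delta\nabla_\Delta D\|^2/\Delta$ over dyadic $\Delta\le\Delta_1$. On each cell of length $\Delta$, the function $P_{\Delta/2}D-P_\Delta D$ equals plus or minus half the difference of the two half-cell averages. Its norm is therefore $\lesssim\sqrt{\Delta\Psi}$. Summing over finer scales, where the averages converge to $D$ because $|D'|\le\kappa W$, gives $\|D-P_\Delta D\|\lesssim\sqrt{\Delta\Psi}$.

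For $\Delta/2<u\le\Delta$, we have $|\nabla_uP_\Delta D|\le|\nabla_\Delta P_\Delta D|$ pointwise. Hence
$$\|\nabla_uD\|\le2\|D-P_\Delta D\|+\|P_\Delta\nabla_\Delta D\|\lesssim\sqrt{u\Psi}.$$
Thus $\Phi_F^*(\Delta_1)\lesssim\Psi$. □

**Lemma 6.** *In cases (E) and (R), for all $\Delta_1\le1$ and $s\ge1$ there is a test between the two models with the following properties, under either model and from any initial state and age. It errs with probability at most $e^{-s}$, uses $\lesssim s/\Phi^*(\Delta_1)$ measurements on average, and has mean duration $\lesssim s\Delta_1/\Phi^*(\Delta_1)$.*

*Proof.* By (2), we may assume that $\Delta_1$ is dyadic and at most $\Delta_0$. Also by (2), an overhead of $O(s)$ in time and measurements is harmless.

*Case (E).* Choose $\Delta$ by Lemma 5, and let $\chi=\sum_k(q_k^0-q_k^\infty)^2/(q_k^0+q_k^\infty)$. Since $q_k\asymp\Delta^2M(k\Delta)$, (10) gives
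$$\sqrt\chi\gtrsim\frac{\|P_\Delta(y^0-y^\infty)\|}{\sqrt\Delta}\ge c\sqrt{\Phi^*(\Delta_1)}-C\Delta\sqrt{\Phi^*(1)}\gtrsim\sqrt{\Phi^*(\Delta_1)}.\tag{11}$$
The last step uses $\Delta^2\Phi^*(1)\le2\Delta_0\Phi^*(\Delta_1)$.

Measure at unit intervals until the channel is idle, and then run $n$ consecutive excursions. Their outcomes are i.i.d., and the Hellinger affinity of one outcome is at most $1-\chi/4$. The likelihood ratio test errs with probability at most $e^{-n\chi/4}$. Take $n=\lceil4s/\chi\rceil$.

*Case (R).* Exchanging the states if needed, assume $\Phi^*_{S_1}(\Delta_1)\ge\Phi^*(\Delta_1)/2$. Consider first a stationary channel, and let $\ell=\int(S_0+S_1)$ be its mean cycle length. Measure at the multiples of $\Delta$. If the channel is idle at $(j-1)\Delta$, start an excursion there and call its outcome $Y_j$. Otherwise put $Y_j=\emptyset$.

We compare with the model of type (E) that has rates $(\lambda_0(0),\lambda_1)$, and write $M,p,\rho,y$ for that model. Busy periods start at rate $1/\ell$. Looking backwards from such a start, the earlier periods are independent and begin with an idle one. Since $\lambda_0$ is constant on $[0,\Delta]$, the first seen end in an excursion has density
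$$\frac1\ell\int_0^\Delta p(\Delta-x)g_1(t+x)\,dx=\beta\rho_\Delta(t),\qquad\beta=\frac1{\ell\lambda_0(0)}.$$
From each seen end to the next measurement, the two models again behave identically. Hence $\tilde q_k=\mathbb P(Y_j=k)$ is the integral of $\beta y$ over cell $k$.

Let $\tilde F=\beta M=S_1/\ell$, with difference $\tilde D$. The functions $S_0$ and $\tilde F$ are exponential on $[0,1/\kappa]$. Comparing their logarithms there gives
$$|\lambda_0^0(0)-\lambda_0^\infty(0)|\lesssim\|S_0^0-S_0^\infty\|_1,\qquad|\ell^0-\ell^\infty|\lesssim\|\tilde D\| .$$
Since $S_1^0-S_1^\infty=\ell^0\tilde D+(\ell^0-\ell^\infty)\tilde F^\infty$, (2) yields $\Phi^*_{\tilde F}(\Delta_1)\gtrsim\Phi^*(\Delta_1)$. Using also $|\ell^0-\ell^\infty|\le\sum_i\|S_i^0-S_i^\infty\|_1$, we get $|\beta^0-\beta^\infty|^2+\Phi_M^*(1)\lesssim\Phi^*(1)$. The two bounds in (10) now imply
$$\|\beta^0y^0-\beta^\infty y^\infty-\nabla_\Delta\tilde D\|\lesssim\Delta^{3/2}\sqrt{\Phi^*(1)}.$$
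Choosing $\Delta$ by Lemma 5 for $\tilde F$, we obtain (11) with $\chi$ computed from $\tilde q$.

It remains to handle dependence. Put $\varphi(k)=(\tilde q_k^0-\tilde q_k^\infty)/(\tilde q_k^0+\tilde q_k^\infty)$ and $\varphi(\emptyset)=0$. The two means of $\varphi(Y_j)$ differ by $\chi$, and its second moment is at most $\chi$. By Cauchy–Schwarz,
$$\sum_k(1+k\Delta)|\varphi(k)|\,\tilde q_k\lesssim\sqrt{\chi\Delta}.\tag{12}$$
Given any state and age at $(j-1)\Delta$, the first seen end has density $\lesssim\rho_\Delta$. Hence $Y_j=k$ has conditional probability $\lesssim\tilde q_k$, and $\varphi(Y_j)$ has conditional mean $O(\sqrt{\chi\Delta})$.

The event $Y_0=k$ is determined by time $(k+1)\Delta$, and it forces $Y_1=\dots=Y_{k+1}=\emptyset$. The exponential convergence shown in Lemma 2 therefore gives
$$\sum_{j\ge1}\big|\mathbb E[\varphi(Y_j)\mid Y_0=k]-\mathbb E\varphi(Y_j)\big|\lesssim\sqrt{\chi\Delta}\;\frac{1+k\Delta}\Delta .$$
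With (12), this shows that $\sum_{j\le n}\varphi(Y_j)$ has variance $\lesssim n\chi$.

By Chebyshev's inequality, $n=\lceil C/\chi\rceil$ gives a test with error at most $1/8$. On average it uses $O(n)$ measurements and $O(n\Delta+1)$ time. After a wait of constant length, its error is at most $1/4$ from any initial state and age. A majority vote over $O(s)$ repetitions finishes the proof. □

### 5) From tests to agents

Let $K=\lfloor\log_2\log\gamma\rfloor$, $\alpha_k=\exp(-2^{k+2})$ for $k\ge0$, and $\alpha_{-1}=1$.

**Lemma 7.** *Suppose that for each $k\le K$ there is a test with error at most $\alpha_k$, mean duration at most $d_k$ and mean number of measurements at most $n_k$, under either model and from any initial state and age. Put $T=1+f^{-1}\sum_k\alpha_{k-1}n_k$. Then some $(\gamma,f)$-compliant agent, built from these tests and bounds alone, has delay $\lesssim T+\sum_kd_k$ and volume $\lesssim\sum_kn_k$.*

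*Proof.* Use the rounds of Section V-A with a pause of length $T$. Abandon a round if its tests would use more than $8\sum_kd_k$ time or $8\sum_kn_k$ measurements.

Before the change, a round raises an alarm with conditional probability at most $\alpha_K\le1/\gamma$. As $T\ge1$, we get $\mathbb E_\infty t_N\ge\gamma$. Test $k$ is reached with probability at most $\alpha_{k-1}$, so a round uses at most $fT$ measurements on average. Summing over rounds gives $\mathbb E_\infty N\le f\,\mathbb E_\infty t_N$.

A round that starts after the change raises an alarm with probability at least $1-\frac18-\frac18-\sum_k\alpha_k\ge\frac12$. The agent therefore needs the round in progress and at most two more on average. This gives the delay and volume bounds.

Finally, rounds have bounded length. Over a bounded time, (A1) bounds the divergence between the two path laws uniformly in the initial state. The false alarm probability of a round is thus bounded away from zero, and $\mathbb E_\infty t_N<\infty$. □

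*Proof of Theorem 2.* Put $r=V/d$ and $r_k=\min(fe^{2^k},r)$. Choose $\Delta_k\le1$ with $\min(r_k,1/\Delta_k)\Phi(\Delta_k)\ge I(r_k)/2$. Lemma 6 supplies tests with
$$d_k=C2^k/I(r_k),\qquad n_k=r_kd_k .$$
Since $\alpha_{k-1}r_k\le ef$ and $I\lesssim1$, we have $T\lesssim\sum_kd_k$. Monotonicity of $I$ gives
$$\sum_kd_k\lesssim\sum_k\frac{2^k}{I(fe^{2^k})}+\sum_k\frac{2^k}{I(r)}\le2\mathcal D(\gamma,f)+\frac{2\log\gamma}{I(r)}\le4d .$$
Since $r_k/I(r_k)\le r/I(r)$, we also have $\sum_kn_k\lesssim r\log\gamma/I(r)\le V$. Apply Lemma 7. □

### 6) Unknown changes and examples

We use two published results on distributions over $B$ points.

- By [17], $O(\varepsilon^{-2}(s+\sqrt{Bs}))$ i.i.d. samples suffice to decide, with error probability at most $e^{-s}$, whether a distribution equals a given one or is at total variation distance at least $\varepsilon$ from it.
- By [18], the same holds when both distributions are available only through samples, at the cost of a further $O(B^{2/3}s^{1/3}\varepsilon^{-4/3})$ samples from each.

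*Proof of Theorem 3. Part (i).* Take a dyadic $\Delta\asymp b$, with $\Delta/b$ below a small constant, and put $B=1/\Delta$. Let $\omega=\sup_{u\le\Delta}\|\nabla_uv\|_1\le\|v\|_1/4$.

Since $\nabla_\Delta D(t)=\int_t^{t+\Delta}v$, we have $\|\Delta^{-1}\nabla_\Delta D-v\|_1\le\omega$. Also $\|P_\Delta v-v\|_1\le2\omega$. Thus $\|P_\Delta\nabla_\Delta D\|_1\ge\Delta\|v\|_1/4$, and this function is supported in $[0,1]$. Young's inequality gives $\|\nabla_uD\|_2\le\sqrt u\,\|v\|_1$, so $\Phi^*(1)\lesssim\|v\|_1^2$. By (10),
$$\sum_{k<B}|q_k^0-q_k^\infty|\ge(\Delta/4-C\Delta^{3/2})\|v\|_1\ge\Delta\varepsilon/8 .$$

Group the excursions into batches of $B$. A batch reports its first outcome other than $\emptyset$, with all cells $k\ge B$ merged, or $\emptyset$ if there is none. With $x=1-p(\Delta)\lesssim\Delta$, the law $\pi$ of the report satisfies
$$\pi_\emptyset=(1-x)^B,\qquad\pi_k=q_kG(x)\ \ (k<B),\qquad G(x)=\sum_{j<B}(1-x)^j\asymp B .$$
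We have $|x^0-x^\infty|\lesssim\Delta|\pi^0_\emptyset-\pi^\infty_\emptyset|$ and $|(1/G)'|\lesssim1$. Hence $\sum_{k<B}|q_k^0-q_k^\infty|\lesssim\Delta\|\pi^0-\pi^\infty\|_1$, and so $\|\pi^0-\pi^\infty\|_1\gtrsim\varepsilon$.

Once the channel has been found idle, batches are i.i.d. Each takes $O(1)$ time and $O(1/b)$ measurements on average. The tester of [17] therefore gives tests, valid throughout the class, with
$$d_k=C\varepsilon^{-2}\big(2^k+\sqrt{2^k/b}\big),\qquad n_k=Cd_k/b .$$
In Lemma 7 we then have $T\lesssim1+1/(f\varepsilon^2b^{3/2})$, and (i) follows.

*Part (ii).* Let $J=\lfloor1/(40b)\rfloor$ and $a=\pi\varepsilon/2$. For $x\in[-1,1]^J$, define $v_x(t)=ax_j\sin(2\pi Jt)$ on $((j-1)/J,j/J]$, and $v_x=0$ elsewhere. For $\sigma\in\{\pm1\}^J$, we have $\|v_\sigma\|_1=\varepsilon$ and $\|\nabla_uv_\sigma\|_1\le2\pi J\varepsilon u$. These alternatives therefore belong to the class.

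Put $D_x(t)=\int_t^\infty v_x$ and $\hat\tau=\min(\tau,1/J)$. Each sine wave has integral zero, so
$$|D_x|\le a/J,\qquad\|\nabla_\tau D_x\|_2^2\lesssim a^2\hat\tau^2|x|^2/J .$$
By the first inequality in (5) and by (6),
$$|p^\sigma(\tau)-p^\infty(\tau)|\lesssim\bar\tau a/J,\qquad|\rho^\sigma_\tau-\rho^\infty_\tau-\nabla_\tau D_\sigma|\lesssim(\bar\tau a/J)M^\infty .$$
Since $D_x$ is linear in $x$, any mixture $\bar K$ of the laws $K_\tau^\sigma$ with mean sign vector $x$ satisfies
$$\mathrm{KL}(\bar K\|K^\infty_\tau)\le\chi^2(\bar K\|K^\infty_\tau)\lesssim\frac{a^2\hat\tau^2|x|^2}{\bar\tau J}+\frac{a^2\bar\tau}{J^2}\le\frac{a^2\hat\tau\,(|x|^2+1)}J.\tag{13}$$
The last step uses $\bar\tau/J\le\hat\tau\le\bar\tau$.

Let $d$ and $V$ be the worst delay and volume over the class. Choose $\nu$ by Lemma 3, draw $\sigma$ uniformly, and consider the extended $n$-record of Lemma 2. Its effective waiting times $\tau_i'$, set to zero at uninformative steps, satisfy
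$$a^2\sum_{i\le n}\hat\tau_i'\le Z:=a^2\min(4d,n/J).$$
By (13) and the chain rule, $\mathrm{KL}(Q_\sigma\|Q_\infty)\lesssim1+Z$ for each $\sigma$. The same bound then holds for the mixture $\bar Q$, and for the mutual information between $\sigma$ and the record.

Let $x^{(i)}$ be the posterior mean of $\sigma$ after $i$ outcomes. The signs are independent, so the mutual information is at least the sum of the mutual informations of the individual signs. Pinsker's inequality then gives $\mathbb E|x^{(n)}|^2\lesssim1+Z$. Moreover, $|x^{(i)}|^2$ is a submartingale and $\tau_i'$ is predictable. Hence
$$a^2\,\mathbb E\sum_i\hat\tau_i'\,|x^{(i-1)}|^2\le\mathbb E\Big[|x^{(n)}|^2\,a^2\sum_i\hat\tau_i'\Big]\lesssim Z(1+Z).$$
Applying the chain rule and (13) to $\bar Q$, we conclude that
$$\mathrm{KL}(\bar Q\|Q_\infty)\lesssim1+\min\{Z,\ Z(1+Z)/J\}.$$

Suppose that an event determined by the record has $\bar Q$-probability at least $1/2$ and $Q_\infty$-probability at most $9e^{-s}$, where $s\ge s_0$ for a large enough constant $s_0$. The last bound then forces $Z\gtrsim s+\sqrt{sJ}$. We apply this to three events.

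- The event $\mathcal E_s$ with $s=\frac12\log\gamma$ gives $a^2d\gtrsim\log\gamma+\sqrt{J\log\gamma}$.
- The event $\mathcal E_{s_0}$ gives $a^2fd/J\gtrsim\sqrt J$.
- If $V<\infty$, the event $\mathcal E\cap\{N'\le4V\}$ with $n=\lfloor4V\rfloor$ gives $a^2V/J\gtrsim\log\gamma+\sqrt{J\log\gamma}$.

Since $a\asymp\varepsilon$ and $J\asymp1/b$, these prove (ii).

*Part (iii).* Collect reference batches during training. In test $k$, use the tester of [18] with error $\alpha_k^2$, with the same reference batches in every round. Since $B\lesssim\varepsilon^{-4}$, its extra term is absorbed in $d_k$, and $O(d_K)$ reference batches suffice.

Under either model, Markov's inequality shows that the error of test $k$, given the training data, exceeds $\alpha_k$ with probability at most $\alpha_k$. Since $2\sum_k\alpha_k<0.05$, Lemma 7 applies with probability at least $0.95$. □

*Proof of Proposition 1.* Use the middle expression in (13), with $J=1/b$ and all signs positive. A measurement with effective waiting time $\tau$ contributes $\lesssim a^2\min(\tau,b)^2/\bar\tau$ to the divergence.

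Given the earlier measurement times and disclosures, memorylessness shows that the next effective waiting time is either zero or exponential with rate $f$. For such an exponential time and $f\le1$,
$$\mathbb E\big[\min(\tau,b)^2/\bar\tau\big]\le b^2/2+b^2\log(1/b)+b^2 .$$
For an agent with volume $V$, the divergence of every $n$-record is therefore $\lesssim1+Va^2b^2\log(e/b)$. By Lemma 3, it is $\gtrsim\log\gamma$ for some $n$. □

*Proof of Proposition 2.* Write $M^\infty(t)=\lambda e^{-\mu t}$, and let hats now denote Laplace transforms. The identity $p+M*p=1$ reads $\hat p(s)=1/(s(1+\hat M(s)))$, and $1+\hat M^\infty=(s+\mu+\lambda)/(s+\mu)$.

Take a nonzero smooth function $\varphi$ with compact support in $(0,\delta)$. Define smooth, compactly supported functions $A$ and $B$ by
$$\hat A=s(s+\mu)(s+\mu+\lambda)\hat\varphi,\qquad\hat B=s(s+\mu+\lambda)^2\hat\varphi=(1+\hat M^\infty)\hat A,$$
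and put
$$M^0=M^\infty-\epsilon B*\sum_{j\ge0}(-\epsilon A)^{*j}.$$
For small $\epsilon>0$, the series converges in total variation weighted by $e^{\mu t}$. Hence $M^0-M^\infty$ and its derivative are $O(\epsilon)e^{-\mu t}$, with constants depending on $\varphi$. So $M^0$ defines a model with idle rate $\lambda$, busy rate $\mu+O(\epsilon)$ and busy survival function $(1+O(\epsilon))e^{-\mu t}$. It satisfies the stated assumptions when $\epsilon$ is small enough.

By construction, $1+\hat M^0=(1+\hat M^\infty)/(1+\epsilon\hat A)$, and therefore
$$\hat p^0=\hat p^\infty+\epsilon(s+\mu)^2\hat\varphi .$$
Thus $p^0\ne p^\infty$, but $p^0=p^\infty$ on $[\delta,\infty)$.

The probability of being idle at all times of a finite set is the product of $p$ over the consecutive gaps, starting from time 0. By inclusion–exclusion, every pattern of outcomes with gaps at least $\delta$ has the same probability in both models. Given its seed, the agent's record thus has the same law under $\mathbb P_0$ and $\mathbb P_\infty$. Its delay is at least $\mathbb E_0[t_N]=\mathbb E_\infty[t_N]\ge\gamma$. □
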